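# Characterizing Low-Degree Unbiased Losses for Logit Equilibria in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gemp, Marris and Piliouras showed that logit equilibria minimize a loss with an unbiased Monte Carlo estimator, namely the squared norm of the projected gradient. We prove a converse. We consider losses that are $C^1$ in the strategies and can be estimated without bias from $K$ noisy payoff queries. Suppose there are $n\ge3$ players with $m$ actions each, and $d=n(m-1)\ge35$. If $K<2d$ and every game has a logit equilibrium that is stationary for the loss, then, on the region where equilibria can lie, the loss is a variable-coefficient quadratic form in the projected gradient plus a term independent of the strategies. At low temperature the threshold $2d$ is exact. The characterization also holds for smaller games with $n\ge3$ when $K<d$, and for two players when $K\le m-2$. In these ranges no such loss can prefer one equilibrium to another. We also derive a Lipschitz lower bound that matches the temperature dependence of the known two-sample loss, and show that losses in these ranges that are minimized only at equilibria have spurious local minima at low temperature.

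## 1 Introduction

Nash equilibrium is the standard prediction for a system of self-interested agents, and the logit quantal response equilibrium (QRE) is its standard smooth approximation (McKelvey & Palfrey, 1995). Computing such predictions in large games is difficult. Approximating a Nash equilibrium is PPAD-complete (Daskalakis et al., 2009), and a game with $n$ players and $m$ actions each has $nm^n$ payoffs.

Gemp, Marris and Piliouras (2024), henceforth GMP, made the problem accessible to stochastic optimization. Their loss $\mathcal L^\tau$ sums the squared norms of the players' entropy-regularized gradients, projected onto the tangent spaces of their simplices. It vanishes exactly at the QREs of temperature $\tau$, and two independent gradient samples estimate it without bias.

This loss has three drawbacks. It gives all equilibria the same value, its Lipschitz constant is exponential in $1/\tau$, and it can have local minima that are not equilibria. None of these is an obvious cost of sampling. In a potential game, the regularized potential is linear in the payoffs, ranks the equilibria, has a bounded gradient on the relevant region, and is stationary only at QREs. One might hope that a different formula, or a few more samples, would extend some of these properties to general games.

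**Is there an unbiased loss for equilibria that differs essentially from the squared projected gradient?**

**Our results.** We study losses that are $C^1$ in the strategies and polynomial in the payoffs. The degree $K$ is the number of noisy queries needed for unbiased estimation. Our basic requirement is that every game with payoffs in $(0,1)$ has *some* QRE that is a *stationary point* of the loss. Put $d=n(m-1)$ and

$$
K^*=\begin{cases}2d-1 & n\ge3,\ d\ge35,\\ d-1 & n\ge3,\ d<35,\\ m-2 & n=2.\end{cases}
$$

- **Characterization.** On the region where QREs can lie, every such loss with $K\le K^*$ is a quadratic form in the projected gradient, plus a term independent of the strategies. In particular, all QREs of a game tie (Theorem 1, Corollary 1).
- **Conditioning.** For $2\le K\le K^*$ and small $\tau$, the Lipschitz constant is $\Omega_{K,m}(\tau^{K-1}e^{1/\tau})$ times the margin by which the loss penalizes exploitable profiles. For $K=2$, the loss of GMP has the optimal dependence on $\tau$ (Theorem 2).
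- **Landscape.** If $K\le K^*$ and the global minimizers are always QREs, then at low temperature some games have spurious local minima (Theorem 3).
- **Sharpness.** At low temperature, a loss of degree $2d$ meets the requirement and breaks ties. The threshold is therefore exact for $n\ge3$ and $d\ge35$. At degree $4d$, the global minimizers can also be made QREs in every game (Theorem 4).

These results concern losses for exact regularized equilibria, defined on the strategy space itself. They do not cover auxiliary variables, or estimators that apply non-polynomial functions to noiseless payoffs.

## 2 Preliminaries

There are $n\ge2$ players with $m\ge2$ actions each. A game is a vector $u\in\mathbb R^{nm^n}$ of payoffs $u_k(a)$, extended multilinearly to mixed profiles $x$. It is *normalized* if all payoffs lie in $(0,1)$. It is *non-interacting* if each player's payoff depends only on her own action. The *exploitability* of $x$ is the largest gain any player can obtain by deviating.

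As coordinates on profiles we use the $d$ probabilities $x_{kl}$ with $l<m$. We say that player $k$ *owns* the index $i=(k,l)$. Define

$$
g_i(x)=u_k(l,x_{-k})-u_k(m,x_{-k}),\qquad \varphi_i(x)=\tau\ln\frac{x_{kl}}{x_{km}},\qquad \Gamma(x,u)=g(x)-\varphi(x).
$$

We call the polynomials $g_1,\dots,g_d$ the *rows* of the game. A profile is a QRE exactly when $\Gamma=0$. The vector $\Gamma$ is the projected gradient of GMP written in a fixed basis. With their positive weights $\eta_k$,

$$
\mathcal L^\tau=\Gamma^\top W_0\Gamma,\qquad W_0=\operatorname{blockdiag}_k\big(\eta_k(I_{m-1}-\tfrac1m\mathbf 1\mathbf 1^\top)\big)\succ0 .
$$

Write $D$ for differentiation in $x$ with $u$ fixed, and put $J=D\Gamma$ and $\Delta=\det J$. A QRE passes the rank test of GMP, and is called *polymatrix-isolated*, exactly when $\Delta\neq0$. The profiles that occur as QREs of normalized games form the open convex set

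$$
\Omega_\tau=\{x: x_{kl}<e^{1/\tau}x_{kl'}\text{ for all }k,l,l'\}.
$$

**Definition 1.** A *loss of degree at most $K$* on an open set $\Omega$ is a polynomial $L(x,u)$ of degree at most $K$ in $u$ whose coefficients are $C^1$ functions of $x\in\Omega$. A loss on $\Omega_\tau$ is

- *consistent* if every normalized game has a QRE at which $DL=0$;
- *sound* if, in every normalized game, $L$ attains its minimum and does so only at QREs.

Sound losses are consistent. Neither notion asks the loss to recognize every equilibrium, or to have a known minimum value.

**Definition 2.** A loss is *low-order* if its degree is at most $K^*$. For $n\ge3$, we also call it low-order if it is a sum of losses, of any degree, each of which ignores the payoffs of some player.

The second clause includes every sum of per-player losses.

## 3 Related Work

GMP explain why several earlier losses are biased under sampled play, and construct one that is not. Meng et al. (2025) reduce the variance with a stop-gradient surrogate. Its update need not be the gradient of a function, so it lies outside our model. Milionis et al. (2023) give a topological obstruction to Nash-convergent dynamics. Biggar et al. (2026) show that a locally tractable Nash-convergent dynamic with a locally tractable Lyapunov function would imply PPAD = CLS. Our obstruction is algebraic and uses no complexity assumption. We know of no earlier characterization of unbiased equilibrium losses.

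| Loss | Degree | Guarantee | Can break ties |
|---|---|---|---|
| Negated regularized potential | $1$ | sound on potential games | yes |
| $\mathcal L^\tau$ of GMP | $2$ | sound | no |
| Any consistent loss of low degree | $\le K^*$ | consistent | no |
| Theorem 4(a) | $\le2d$ | consistent | yes |
| Theorem 4(b) | $\le4d$ | sound | yes |

*Table 1: Unbiased losses for QREs at low temperature.*

The closest methods come from property elicitation, where Savage (1971) characterized the losses that elicit a mean. Osband's principle (Osband, 1985; Fissler & Ziegel, 2016) writes the gradient of a loss as a matrix times the defining equations, then constrains that matrix by the symmetry of second derivatives. Our Lemma 4 iterates this idea. Casalaina-Martin et al. (2017) treat multi-observation losses as polynomials and use real algebraic geometry to bound the number of observations.

We also borrow from singularity theory and planar dynamics. A function that vanishes with *all* its first derivatives on a reduced complete intersection lies in the square of its ideal (see Pellikaan, 1988). Our difficulty is that we know only the derivatives in $x$, and nothing about the values. Lemma 3 is a division lemma of de Rham–Saito type (Saito, 1976). Integrating a one-form around small ovals, as in Lemma 6, is a standard device in planar dynamics (see Françoise, 1996). Here it plays the role of the cycle condition for potential games (Monderer & Shapley, 1996).

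## 4 Unbiased Losses as Quadratic Forms

We first justify the model and strengthen consistency. A warm-up then shows that stationarity alone does not force a quadratic form. All proofs are in the appendix.

### 4.1 Unbiased Estimation

A *noisy query* names a player $k$ and a pure profile $a$. It returns an independent Bernoulli variable with mean $u_k(a)$.

**Lemma 1.** A function of the payoffs has an unbiased estimator making at most $K$ adaptive noisy queries if and only if it is a polynomial of degree at most $K$.

Degree $K$ also covers estimators that multiply $K$ independent linear estimates, however many queries each estimate uses. All the loss estimators of GMP have degree two.

### 4.2 Stationarity at Every Equilibrium

**Lemma 2.** If $L$ is consistent, then $DL(x,u)=0$ for every $x\in\Omega_\tau$ and every real game $u$ with $\Gamma(x,u)=0$.

The proof uses consistency only on games close to non-interacting ones.

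### 4.3 Warm-Up: Two Players with Two Actions

Here $g_1=a_1x_2+b_1$ and $g_2=a_2x_1+b_2$. With $S$ the binary entropy, the degree-two loss

$$
L=a_1a_2x_1x_2+a_2\big(b_1x_1+\tau S(x_1)\big)+a_1\big(b_2x_2+\tau S(x_2)\big)
$$

has gradient $(a_2\Gamma_1,a_1\Gamma_2)$. It is consistent, yet it is a weighted potential and can take different values at different QREs. Any characterization must therefore compare the degree with the size of the game.

### 4.4 The Characterization

The theorem allows any $C^1$ map in place of $\varphi$. This covers other smooth regularizers, and $\varphi=0$ covers fully mixed Nash equilibria.

**Theorem 1.** Let $\Omega$ be a connected open set of profiles, let $\varphi:\Omega\to\mathbb R^d$ be $C^1$, and put $\Gamma=g(x)-\varphi(x)$. Let $L$ be a low-order loss of degree at most $K$ such that $DL=0$ whenever $\Gamma=0$. Then

$$
L(x,u)=c(u)+\Gamma(x,u)^\top W(x,u)\,\Gamma(x,u),\tag{1}
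$$

where $c$ is a polynomial of degree at most $K$ and $W$ is a symmetric matrix of losses of degree at most $K-2$. If $K<2$, then $W=0$. In particular, (1) holds on $\Omega_\tau$ for every consistent low-order loss.

The proof has three steps.

1. Passing to the terms of highest degree removes $\varphi$. Rescaling the rows then splits the loss into pieces of fixed degree in each row.
2. A piece that omits a row is stationary on an underdetermined system, whose Jacobian loses rank only in codimension two. (With two players we need one omitted row for each.) This lets us build $c$ one order at a time.
3. A piece of degree below $2d$ that uses every row is linear in one row and at most quadratic in another. The remaining rows cut out a surface. Integrating around small closed curves on that surface reduces this case to the previous one.

## 5 Analysis

### 5.1 Equilibrium Selection

**Corollary 1.**

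(a) A consistent low-order loss takes the same value at all QREs of a normalized game. If it is sound, every QRE is a global minimizer.

(b) If $n\ge3$ or $m\ge4$, the sound losses of degree at most two are exactly the functions $c(u)+\Gamma^\top W(x)\Gamma$, where $\deg c\le2$ and $W(x)$ is $C^1$ and positive definite.

With two samples, the only freedom in the construction of GMP is thus the choice of a norm at each profile. GMP also suggest adding objectives such as welfare to select among approximate equilibria. Part (a) shows that the approximation is necessary for low-order losses: one that prefers some equilibrium to another must, in some game, have no QRE among its stationary points.

### 5.2 The Lipschitz Constant

A loss can be rescaled, so we compare its Lipschitz constant with its margin against exploitable profiles.

**Theorem 2.** Let $L$ be consistent and low-order, of degree at most $K$ with $K\ge2$. Let $\tau\le\min\{\frac1{2(K-1)},\frac1{2\ln m}\}$. Suppose that in every normalized game:

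- $L$ is $\Lambda$-Lipschitz on $\Omega_\tau$ for the $\ell_1$ distance between probability vectors;
- every profile in $\Omega_\tau$ with exploitability at least $1/4$ has loss at least $\gamma>0$ above that of the QREs.

Then

$$
\frac\Lambda\gamma\ \ge\ \frac1{4mK^2}\Big(\frac{(K-1)\tau}{8e}\Big)^{K-1}e^{1/\tau}.
$$

For $K=2$ the bound is $\tau e^{1/\tau}/(128em)$. The loss $\mathcal L^\tau$ with $\eta_k=1$ matches it up to a factor depending only on $n$ and $m$. Indeed, on $\Omega_\tau$ we have $|\Gamma_i|\le2$ and $\|J\|=O_{n,m}(\tau e^{1/\tau})$. GMP bound each player's gain from deviating by $\tau\ln m+\sqrt2$ times her projected-gradient norm, which gives $\gamma\ge1/128$ once $\tau\ln m\le1/8$.

The exponential Lipschitz constant in their bandit rates therefore cannot be removed by another two-sample loss for QREs when $n\ge3$ or $m\ge4$. More generally, the bound is $e^{(1-o(1))/\tau}$ for low-order losses whenever $K+\ln m=o(1/\tau)$.

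### 5.3 Local Minima

A local minimum is *spurious* if it is not a QRE.

**Theorem 3.**

(a) Let $u$ be a normalized game with two polymatrix-isolated QREs. For almost every normalized non-interacting game $v$, there is $s_0\in(0,1)$ with the following property. Every sound low-order loss has a spurious local minimum in the game $(1-s)u+sv$ for all $s>s_0$ sufficiently close to $s_0$.

(b) If $u+v$ has a unique QRE for every real non-interacting game $v$, then $\mathcal L^\tau$ has no spurious local minimum in $u$.

Games as in (a) exist at all sufficiently low temperatures (Appendix C). The point $s_0$ is the same for all losses, while the length of the interval may depend on the loss. We do not claim that these local minima have high exploitability.

## 6 Constructions

### 6.1 Breaking Ties at Degree $2d$

**Theorem 4.** Let $\omega$ be a smooth positive function on the fully mixed profiles.

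(a) There is a consistent loss of degree at most $2d$ whose value at each QRE is $-\omega\Delta^2$.

(b) There is a sound loss of degree at most $4d$ whose minimizers, in every normalized game, are exactly the QREs that maximize $\omega\Delta^4$.

For all sufficiently small $\tau$, depending on $n$ and $m$, one can choose $\omega$ so that both losses separate two QREs of a normalized game.

For $n\ge3$, $d\ge35$ and small $\tau$, the least number of noisy queries with which a consistent loss can break a tie is therefore exactly $2n(m-1)$. We make no claim that these estimators have small variance.

### 6.2 Changing the Regularizer

Theorem 2 depends on the entropy regularizer. To see this, put $r_{kl}=u_k(l,x_{-k})-u_k(x)$ and consider

$$
\sum_{k,l}\big(x_{kl}(r_{kl}-m\tau)+\tau\big)^2 .
$$

This is the familiar central-path residual of interior-point methods. Its zeros are the equilibria regularized by $\tau\sum_l\ln x_{kl}$. It has degree two, and for $\tau\le1$ its Lipschitz constant is polynomial in $n$ and $m$. A value below $\tau^2$ forces $r_{kl}<m\tau$ for all $k,l$, and so certifies an $m\tau$-Nash equilibrium.

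## 7 Conclusion

Among low-order losses, stationarity at one logit equilibrium of each game forces the quadratic structure used by GMP. With that structure come ties between equilibria, exponential conditioning at fixed degree and, for sound losses at low temperature, spurious local minima.

Two thresholds remain undetermined. For two players, the least degree of a consistent tie-breaking loss lies between $m-1$ and $4(m-1)$. For sound losses with $n\ge3$ and $d\ge35$, it lies between $2d$ and $4d$.

## Appendix A: The Characterization

Let $U_i$ be the space of polynomials on $\mathbb R^d$ that do not involve the coordinates of the owner of $i$ and are affine in the coordinates of each other player. It contains the constants and is invariant under translation. The rows $g_i\in U_i$, together with the tables $h=(u_k(m,\cdot))_k$, are free linear coordinates on games.

### A.1 Estimation and Stationarity

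**Proof of Lemma 1.** There are finitely many transcripts of queries and answers. The probability of each is a constant times a product of at most $K$ factors $u_k(a)$ or $1-u_k(a)$. Given the transcript, the mean output does not depend on $u$. So the expectation is a polynomial of degree at most $K$.

Conversely, draw a uniformly random monomial of the polynomial and query each of its factors independently. Multiply the product of the answers by the monomial's coefficient and by the number of monomials. ∎

**Proof of Lemma 2.** Fix $x\in\Omega_\tau$. For suitable constants $C_k$, the non-interacting game $u^0_k(l,\cdot)=\tau\ln x_{kl}+C_k$ is normalized and has $x$ as its QRE. Its logit response map is constant. In nearby games that map is a contraction, so their QREs are unique.

Consistency now gives $DL(x,u)=0$ on a relatively open neighborhood of $u^0$ in the affine space $\{u:\Gamma(x,u)=0\}$. Since $DL(x,\cdot)$ is polynomial, it vanishes on that whole space. ∎

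### A.2 Underdetermined Systems

In A.2 and A.3, fix an open ball $B\subset\mathbb R^d$. A *form* is a homogeneous polynomial in $u$ whose coefficients are $C^\infty$ functions of $x\in B$.

For a set $\rho$ of rows, let $H_\rho=(\partial g_i/\partial x_j)_{i\in\rho,\,j\in[d]}$. For each $x$, the linear map $u\mapsto H_\rho$ is onto the space of matrices that vanish wherever $i$ and $j$ have the same owner. Call $\rho$ *thin* if $|\rho|\le d-1$ and, when $n=2$, it omits a row of each player.

**Lemma 3.** Let $\rho$ be thin and nonempty. Let $A$ be a vector of $d$ forms of degree $K$ that is orthogonal to $\ker H_\rho$ wherever $H_\rho$ has full row rank. Then $A=H_\rho^\top\lambda$ for a unique vector $\lambda$ of forms of degree $K-1$.

*Proof.* We first show that the rank-deficient matrices have complex codimension at least two among matrices with the given zero pattern. Such a matrix satisfies $w^\top H_\rho=0$ for some $w\in\mathbb P(\mathbb C^\rho)$. Different columns give equations in disjoint variables. There are two cases.

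- The support of $w$ has at least two owners. Then all $d$ equations are nontrivial, and these $w$ form a family of dimension at most $d-2$.
- The support has one owner. Then there are $(n-1)(m-1)$ nontrivial equations. These $w$ form a family of dimension at most $m-2$, and at most $m-3$ if $n=2$.

In each case, the number of equations exceeds the dimension of the family by at least two. Hence, for each fixed $x$, the maximal minors of $H_\rho$ are not all zero and have no common factor as polynomials in $u$.

On the full-rank set, $A=H_\rho^\top\lambda$ has a unique solution. By Cramer's rule, $\lambda$ is rational in $u$, and its product with every maximal minor is a polynomial. The minors have no common factor, so $\lambda$ is a polynomial. It is homogeneous of degree $K-1$ by uniqueness.

For smoothness, fix a minor that is nonzero as a polynomial in the allowed matrix entries. For every $x$ it is nonzero as a polynomial in $u$. Multiplication by it is therefore an injective linear map between fixed finite-dimensional spaces, and this map depends smoothly on $x$. The image of $\lambda$ is smooth in $x$ by Cramer's rule, so $\lambda$ is too. ∎

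Given $\rho$, we may replace the constant coefficient of each $g_i$, $i\in\rho$, by the coordinate $y_i=g_i(x)$. This linear change of coordinates depends polynomially on $x$. In the new coordinates $H_\rho$ does not depend on $y$, and

$$
D=\partial_x+H_\rho^\top\nabla_y .\tag{2}
$$

The first term preserves the degree in $y$, and the second lowers it by one.

**Lemma 4.** Let $\rho$ be thin. Let $P$ be a form with $DP=0$ whenever $y_i=0$ for all $i\in\rho$. Then there is a polynomial $c(u)$ such that every term of $P-c$ has degree at least two in $(y_i)_{i\in\rho}$.

*Proof.* The case $\rho=\emptyset$ is immediate. Otherwise write $H=H_\rho$, and let $K$ be the degree of $P$. Suppose every term of $DP$ has degree at least $r\ge1$ in $y$. The hypothesis gives this for $r=1$. Let $A$ be the part of $DP$ of degree exactly $r$ in $y$.

The Hessian $D^2P$ is symmetric. By (2), its part of degree $r-1$ in $y$ is $A_yH$, where $A_y$ is the Jacobian of $A$ in $y$. So $A_yH$ is symmetric.

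Suppose $H$ has full row rank and $Ht=0$. Then $t^\top A_yH=(A_yHt)^\top=0$, and hence $t^\top A_y=0$. Euler's identity $A_yy=rA$ gives $t^\top A=0$.

By Lemma 3, $A=H^\top\lambda$. By uniqueness, $\lambda$ is homogeneous of degree $r$ in $y$. Since $H^\top\lambda_yH$ is symmetric and $H$ has full row rank on a dense set, $\lambda_y$ is symmetric. Therefore $\lambda=\nabla_yQ$ for

$$
Q=\frac{y^\top\lambda}{r+1}.
$$

This is a form of degree $K$, and its degree in $y$ is $r+1\ge2$. By (2), every term of $D(P-Q)$ has degree at least $r+1$ in $y$.

Repeat this step for $r=1,\dots,K$. The form $c$ that remains has $Dc=0$, since no term can have degree above $K$. So $c$ does not depend on $x$. ∎

### A.3 Forms That Are Linear in One Row

Assume here that $n\ge3$ and $d\ge35$. Since $\lfloor n/3\rfloor\ge n/5$, we have

$$
(n-2)(m-1)\ \ge\ \lfloor n/3\rfloor(m-1)\ \ge\ 7 .\tag{3}
$$

Label any two distinct rows as $1$ and $2$.

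**Lemma 5.** Fix $x^0$. For all $(g_3,\dots,g_d)$ vanishing at $x^0$, outside a proper algebraic subset, the following hold.

1. Their gradients at $x^0$ are independent, so they define a smooth surface $\mathcal S$ near $x^0$.
2. In local coordinates on $\mathcal S$, the restrictions of elements of $U_1$ realize every Taylor polynomial of order three at $x^0$.
3. The restrictions of elements of $U_2$ realize every Taylor polynomial of order two at $x^0$.

*Proof.* Translate $x^0$ to $0$. We first construct one example. Split the players into three teams, each with at least $\lfloor n/3\rfloor$ members. By (3), each team owns at least seven indices. Number the teams so that team 1 owns row 1 and team 2 does not own row 2.

Choose coordinates $z_1,z_2$ of team 3 and coordinates $q_1,\dots,q_5$ of team 2. Set five rows of team 1, other than rows 1 and 2, equal to

$$
q_1-z_1,\quad q_2-z_2,\quad q_3-q_1z_1,\quad q_4-q_1z_2,\quad q_5-q_2z_2 .
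$$

Match the remaining $d-7$ rows among $3,\dots,d$ to the remaining $d-7$ coordinates, so that matched pairs have different owners. Hall's condition holds. A set of rows with two owners is adjacent to every remaining coordinate. A set with one owner has at most $m-1$ rows, and by (3) it is adjacent to at least $d-7-(m-1)\ge m-1$ coordinates. Set each of these rows equal to its matched coordinate.

The surface is now the graph $q=(z_1,z_2,z_1^2,z_1z_2,z_2^2)$, with all other coordinates zero. The space $U_2$ contains $1$ and every $q_j$. The space $U_1$ contains these and also every $q_jz_i$. So all three conclusions hold in this example.

In the example, the Jacobian minor in the coordinates other than $z$ is nonzero. Wherever that minor is nonzero, $\mathcal S$ is locally a graph over $z$, with Taylor coefficients rational in $(g_3,\dots,g_d)$. Conclusions 2 and 3 then follow from the nonvanishing of two determinants. These are rational functions and are nonzero at the example. ∎

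**Lemma 6.** Let $P$ be a form that is homogeneous of degree one in $g_1$ and has degree at most two in $g_2$. Suppose $DP=0$ whenever $g(x)=0$. Then there is a polynomial $c(u)$ such that every term of $P-c$ has degree at least two in $y=g(x)$.

*Proof.* Let $\rho=\{2,\dots,d\}$, which is thin. On the set $\{y_\rho=0\}$, the vector $DP$ is linear in $g_1$ and vanishes when $g_1(x)=0$. Hence

$$
DP=g_1(x)\,\alpha\qquad\text{on }\{y_\rho=0\},\tag{4}
$$

where $\alpha$ is a vector of forms that involves neither $g_1$ nor $y_\rho$.

Let $t$ be the vector of signed maximal minors of $H_\rho$. It spans $\ker H_\rho$ at full rank. Put $\psi=\alpha^\top t$. Since $t$ is linear in $g_2$, the function $\psi$ has degree at most three in $g_2$. We claim that $\psi=0$.

Suppose instead that $\psi(x^0,\cdot)\ne0$ for some $x^0$. Fix $h$ and $g_3,\dots,g_d$ satisfying Lemma 5 such that $\psi(x^0,\cdot)$ remains a nonzero polynomial in $g_2$. Take coordinates $z$ on a neighborhood $N\subset B$ of $x^0$ in $\mathcal S$, centered at $x^0$. Choose $N$ so small that the conclusions of Lemma 5 hold at each of its points.

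*Step 1: isolate a leading term.* Decompose

$$
U_2=\operatorname{span}(1,e_1,e_2)\oplus U',
$$

where $e_i|_{\mathcal S}=z_i+O(|z|^2)$ and $U'$ consists of the elements whose restriction is $O(|z|^2)$. After shrinking $N$, the following holds for each $z\in N$. The elements $g_2$ with $g_2(z)=0$ have, as free linear coordinates, their component $g'\in U'$ and their gradient $p=\nabla_zg_2(z)\in\mathbb R^2$. These coordinates depend smoothly on $z$. So on $\{g_2(z)=0\}$ we may write

$$
\psi=\sum_{j=0}^3\psi_j(z,g';p),
$$

where $\psi_j$ is smooth in $z$, polynomial in $g'$, and homogeneous of degree $j$ in $p$. Let $j$ be the least index for which $\psi_j$ is not identically zero over $N$. Choose $z^*\in N$ with $\psi_j(z^*,\cdot\,;\cdot)\neq0$.

*Step 2: choose a small oval.* Each $g'$ determines a unique $\hat g\in U_2$ with that component whose restriction vanishes, with its gradient, at $z^*$. By Lemma 5, its Hessian $\Sigma$ at $z^*$ is positive definite for a nonempty open set of $g'$. Choose $g'$ in that set such that

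$$
b(\zeta)=\psi_j(z^*,g';\Sigma\zeta)
$$

is a nonzero homogeneous polynomial of degree $j$. Since $j\le3$, Lemma 5 also provides $g_1\in U_1$ with

$$
g_1|_{\mathcal S}=b(z-z^*)+O(|z-z^*|^4).
$$

Set $g_2=\hat g-\varepsilon^2$, which has the same component $g'$. For small $\varepsilon>0$, its zero set on $\mathcal S$ contains a smooth closed curve

$$
O_\varepsilon:\quad z=z^*+\varepsilon\zeta+O(\varepsilon^2),\qquad \tfrac12\zeta^\top\Sigma\zeta=1 .
$$

On this curve $p=\varepsilon\Sigma\zeta+O(\varepsilon^2)$. By the minimality of $j$,

$$
g_1\psi=\varepsilon^{2j}\big(b(\zeta)^2+O(\varepsilon)\big).
$$

*Step 3: integrate.* The game is now fixed, and $y_\rho=0$ along $O_\varepsilon$. The vector $t$ is tangent to the curve. Its length is the volume spanned by $\nabla g_3,\dots,\nabla g_d$ times the length of the gradient of $g_2$ along $\mathcal S$. Thus $|t|=\Theta(\varepsilon)$. With $\ell$ denoting arc length, (4) gives

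$$
0=\oint_{O_\varepsilon}dP=\oint_{O_\varepsilon}g_1\psi\,\frac{d\ell}{|t|}=\varepsilon^{2j}\oint_{O_\varepsilon}\big(b(\zeta)^2+O(\varepsilon)\big)\frac{d\ell}{|t|}.
$$

With respect to the angle of $\zeta$, the measure $d\ell/|t|$ has density bounded above and below by positive constants independent of $\varepsilon$. The last integral is therefore positive for small $\varepsilon$. This contradiction proves that $\psi=0$.

Lemma 3 now gives $\alpha=H_\rho^\top\lambda$. By (4), the form

$$
P'=P-g_1(x)\,\lambda^\top y_\rho
$$

satisfies $DP'=0$ on $\{y_\rho=0\}$. Apply Lemma 4 to $P'$. The subtracted term already has degree at least two in $y$. ∎

### A.4 Proof of Theorem 1

We use induction on the degree $K$, starting from the zero loss.

*Removing the regularizer.* Let $L^{\mathrm{top}}$ be the homogeneous part of $L$ of degree $K$. Fix $x$. Choose a game $u^0$ whose rows take the value $\varphi(x)$ at $x$, and any game $v$ whose rows vanish at $x$. Then $DL(x,u^0+sv)=0$ for all real $s$. The coefficient of $s^K$ gives $DL^{\mathrm{top}}(x,v)=0$.

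Rescaling any one row preserves the condition $g(x)=0$. So $L^{\mathrm{top}}$ is a sum of components $P$, each homogeneous of some degree $K_i$ in every row $i$, and each satisfying $DP=0$ on $\{g(x)=0\}$. Fix one such component.

*Smooth coefficients.* Suppose first that $P$ is smooth on a ball $B$, and let $\rho=\{i:K_i>0\}$. If $\rho$ is thin, then Lemma 4 applies, because $P$ does not involve the other rows.

By Definition 2, the only other possibility is that $n\ge3$, $d\ge35$, every $K_i\ge1$, and $\sum_iK_i\le2d-1$. Then some row has degree one. The other $d-1$ degrees sum to at most $2d-2$, so one of them is at most two, and Lemma 6 applies.

Let $I_x$ be the ideal of polynomials in $u$ generated by $g_1(x),\dots,g_d(x)$. In both cases we obtain a homogeneous polynomial $c$ of degree $K$ with

$$
P(x,\cdot)-c\in I_x^2\qquad\text{for all }x\in B.\tag{5}
$$

*$C^1$ coefficients.* Let $B$ be a ball whose closure lies in $\Omega$. Let $T_su$ be the game obtained by replacing $g$ with $g(\cdot-s)$ and keeping $h$. For a smooth compactly supported approximate identity $\chi_\varepsilon$ on $\mathbb R^d$, put

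$$
P^\varepsilon(x,u)=\int\chi_\varepsilon(s)\,P(x+s,T_su)\,ds .
$$

For small $\varepsilon$ this is smooth on $B$ and has the same row degrees as $P$. It is stationary on $\{g(x)=0\}$, since the rows of $T_su$ then vanish at $x+s$. So it satisfies (5).

The families $(c\bmod I_x^2)_{x\in B}$, with $c$ homogeneous of degree $K$, form a finite-dimensional vector space. That space is closed under pointwise convergence. Since $P^\varepsilon\to P$, statement (5) holds for $P$.

*Gluing.* The polynomial $c$ in (5) is unique. Indeed, (5) determines it on all games whose rows have a common zero in $B$. By the inverse function theorem, these games include an open set: take affine rows whose Jacobian cyclically permutes the players' blocks. So the polynomials for overlapping balls agree. Since $\Omega$ is connected, one polynomial $c$ works throughout $\Omega$. Uniqueness also shows that $c$ has the same row degrees as $P$.

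In the coordinates $y=g(x)$, the difference $P-c$ has $C^1$ coefficients, and each of its monomials is divisible by some $y_iy_j$. Assign each monomial to one such pair and symmetrize. This gives $P=c+y^\top W_Py$, where $W_P$ has degree $K-2$ and $C^1$ coefficients. If $K<2$, then $W_P=0$.

*Induction.* Subtract $c+\Gamma^\top W_P\Gamma$ from $L$ for every component $P$. The remainder has smaller degree and is still stationary on $\{\Gamma=0\}$.

Each subtracted expression involves only rows that occur in $P$. So if every monomial of $L$ omits a row, the same holds for the remainder. This is the only consequence of the second clause of Definition 2 that we used, so the induction applies under either clause. Lemma 2 gives the final assertion of the theorem. ∎

## Appendix B: Consequences for Optimization

### B.1 Proof of Corollary 1

By (1), every QRE has loss $c(u)$. This proves (a).

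In (b) we have $K^*\ge2$, so (1) holds with $W$ independent of $u$. Soundness requires $\Gamma^\top W(x)\Gamma>0$ whenever $u$ is normalized and $\Gamma\ne0$. For fixed $x\in\Omega_\tau$, the values of $\Gamma$ over normalized games cover a neighborhood of zero. Hence $W(x)\succ0$. The converse holds because every game has a QRE. ∎

### B.2 Proof of Theorem 2

For $|s|<1$, let $u_s$ pay player 1 the amount $(1+s)/2$ for action 1 and $(1-s)/2$ for each other action. All other payoffs are $1/2$. In the unique QRE $x_s$, player 1 plays action 1 with probability $1/(1+(m-1)e^{-s/\tau})$.

Put $E(x,s)=L(x,u_s)-c(u_s)$, a polynomial of degree at most $K$ in $s$. The vector $\Gamma(x_\theta,u_s)$ is proportional to $s-\theta$. So by (1),

$$
E(x_\theta,\theta)=\partial_sE(x_\theta,\theta)=0.\tag{6}
$$

Let $\delta=(K-1)\tau\le1/2$ and $\bar x=x_{1-\delta}$. For $\theta\in[1-\delta,1)$,

$$
\|\bar x-x_\theta\|_1\le\nu:=2m\,e^{K-1}e^{-1/\tau}.
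$$

Hence the polynomial $E(\bar x,\cdot)-E(x_\theta,\cdot)$ is bounded by $\Lambda\nu$ on $[-1,1]$. By Markov's polynomial inequality, its derivative is bounded there by $K^2\Lambda\nu$. Evaluating at $s=\theta$ and using (6) gives

$$
|\partial_sE(\bar x,\theta)|\le K^2\Lambda\nu\qquad\text{for all }\theta\in[1-\delta,1].
$$

By Chebyshev's growth bound, a polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\xi|)^r$ at any point $|\xi|\ge1$. Rescaling $[1-\delta,1]$ to $[-1,1]$ gives

$$
|\partial_sE(\bar x,s)|\le(8/\delta)^{K-1}K^2\Lambda\nu\qquad\text{for }|s|\le1.
$$

Integrating from the root $s=1-\delta$ yields

$$
|E(\bar x,-\tfrac12)|\le4mK^2\Big(\frac{8e}\delta\Big)^{K-1}e^{-1/\tau}\Lambda .
$$

Since $\tau\le1/(2\ln m)$, player 1 plays action 1 with probability at least $1/2$ in $\bar x$. In $u_{-1/2}$, that action is worse than the others by $1/2$. So $\bar x$ has exploitability at least $1/4$, and $\gamma\le E(\bar x,-\frac12)$. ∎

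### B.3 Proof of Theorem 3

(a) Let $g$ be the rows of $u$, and let $\beta\in\mathbb R^d$ be the constant rows of $v$. The QREs of $(1-s)u+sv$ are the zeros of

$$
G(x,s)=(1-s)g(x)+s\beta-\varphi(x).
$$

For $s>0$, the derivative of $G$ in $\beta$ is invertible. By parametric transversality, for almost every $\beta$ the set $C=\{G=0,\ 0<s<1\}$ is an embedded real-analytic curve. Its closure is compact and consists of fully mixed profiles.

We claim that $s$ has a strict local maximum on $C$. Suppose not. By the implicit function theorem, an arc of $C$ leaves each of the two given QREs with $s$ increasing. The function $s$ is analytic and nonconstant along these arcs, so its critical points are isolated. With no strict local maximum, it keeps increasing. By compactness, both arcs continue through all $s<1$.

The arcs never meet, because a first meeting point would be a strict local maximum. But for $s$ near $1$, the logit response map is a contraction and the QRE is unique. This contradiction proves the claim.

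Let $(x^0,s_0)$ be a strict local maximum. There is a closed ball $B\subset\Omega_\tau$ around $x^0$ that contains no other QRE at $s_0$, and no QRE at all for slightly larger $s$.

For a sound low-order loss, $L-c$ is continuous and nonnegative, and vanishes exactly at the QREs. At $s=s_0$, its value at $x^0$ is therefore strictly below its minimum on $\partial B$. This inequality persists for slightly larger $s$. The minimum over $B$ is then attained in the interior, at a point that is not a QRE.

(b) The hypothesis says that $x\mapsto\Gamma(x,u)$ is injective. By invariance of domain, this map is open. If $\Gamma(x)\ne0$, every neighborhood of $x$ therefore contains a point $x'$ with $\Gamma(x')=(1-\varepsilon)\Gamma(x)$ for some small $\varepsilon>0$. That point has smaller loss. ∎

## Appendix C: Proof of Theorem 4

For $p\in\{2,4\}$, define

$$
b=\Delta^{p-2}\big(p\,\omega\,D\Delta+\Delta\,D\omega\big),\qquad T=\omega\Delta^p-b^\top\operatorname{adj}(J)\,\Gamma .
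$$

The entries of $J$ and $\Gamma$ are affine in $u$, so $T$ has degree at most $pd$. We have $D(\omega\Delta^p)=\Delta b$ and $\operatorname{adj}(J)J=\Delta I$. It follows that

$$
DT=-R\,\Gamma,
$$

where row $j$ of $R$ is the derivative of $b^\top\operatorname{adj}(J)$ in $x_j$. Every QRE is thus stationary for $T$, with value $\omega\Delta^p$. Taking $p=2$ and $L=-T$ proves (a).

For (b), take $p=4$ and $L=\|\Gamma\|^2-\kappa T$. Now $b$ is divisible by $\Delta^2$. So $T=0$ wherever $\Delta=0$, and $R=\Delta R'$ for a smooth matrix $R'$. Therefore

$$
DL=J^\top\big(2I+\kappa\operatorname{adj}(J)^\top R'\big)\Gamma .
$$

Consider the compact set of fully mixed profiles

$$
X=\{x:x_{kl}\le e^{2/\tau}x_{kl'}\text{ for all }k,l,l'\}.
$$

On its boundary, some $\tau\ln(x_{kl}/x_{kl'})$ equals $2$, while all payoff gaps are at most $1$. Hence $\|\Gamma\|^2\ge1/2$ there. Choose $\kappa>0$ so small that

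$$
\kappa|T|<\tfrac12\qquad\text{and}\qquad\kappa\|\operatorname{adj}(J)^\top R'\|<2
$$

on $X$, for all games with payoffs in $[0,1]$.

Then $L>0$ on $\partial X$, whereas $L\le0$ at every QRE. A minimizer over $X$ is thus an interior stationary point with $L\le0$. If $\Delta\neq0$ there, the formula for $DL$ forces $\Gamma=0$. If $\Delta=0$, then $L=\|\Gamma\|^2$, which again forces $\Gamma=0$. So the minimizers are exactly the QREs that maximize $\omega\Delta^4$. For normalized games they lie in $\Omega_\tau$, which proves (b).

Finally, consider the game that pays everyone $2/3$ when all actions agree and $1/3$ otherwise. It has $m\ge2$ strict pure equilibria. On a fixed small neighborhood of each, the logit response converges uniformly to that equilibrium as $\tau\to0$. Its derivative there is $O(e^{-a/\tau}/\tau)$ for some $a>0$.

For small $\tau$, the response is therefore a contraction of each neighborhood. This gives distinct QREs $x$ and $x'$. Writing the response as $F=\varphi^{-1}\circ g$, we have $J=D\varphi\,(DF-I)$ at a QRE, so $\Delta\ne0$ at both. Choosing $\omega(x)/\omega(x')$ large enough makes both losses separate them. ∎
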